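\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs}

\newcommand{\bA}{\bm{A}} \newcommand{\bB}{\bm{B}} \newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}} \newcommand{\bQ}{\bm{Q}} \newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}} \newcommand{\bX}{\bm{X}} \newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}} \newcommand{\br}{\bm{r}} \newcommand{\bs}{\bm{s}}
\newcommand{\bv}{\bm{v}} \newcommand{\bw}{\bm{w}} \newcommand{\by}{\bm{y}}
\newcommand{\E}{\mathbb{E}} \newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Minimax SINR of Adaptive Radar Filters under a Condition Number Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

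\begin{document}
\maketitle

\begin{abstract}
A bound $\kappa$ on the condition number of the disturbance covariance matrix is a common form of prior knowledge in adaptive radar. This paper determines how much Signal to Interference plus Noise Ratio (SINR) such a bound can guarantee. The criterion is the worst-case mean normalized SINR, maximized over all functions of $K$ training vectors of dimension $N$, as $K$ and $N$ grow proportionally. Its limit is found exactly whenever the loss is at most 3 dB and whenever $K\le N$. In the first case, and also for $K\le 8N/9$ or $\kappa\le8$, it obeys an elementary law that joins the Kantorovich bound to the Reed--Mallett--Brennan rule. The optimal filter changes form at $K=2N\kappa/(\kappa-1)$. For $K\le N$ the problem reduces to estimating one bounded parameter from one scalar observation. At $K=N$ this gives the value $(4/\pi^2+o(1))(\log\kappa)^2/\kappa$ for large $\kappa$. All these values are attained by a shrinkage estimator that does not use $\kappa$, the noise power, or the data distribution. Where the elementary law is shown to be exact, eigenvalue clipping and plain diagonal loading are strictly suboptimal. In the remaining range, which lies within $N<K<2N$, upper and lower bounds differing by $O(1/\kappa)$ are given.
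\end{abstract}

\section{Introduction}
An adaptive radar filter is computed from secondary data that share the covariance matrix of the disturbance in the cell under test. The classical account of its performance is due to Reed, Mallett, and Brennan (RMB) \cite{RMB}. With $K>N$ Gaussian vectors of large dimension $N$, Sample Matrix Inversion (SMI) retains a fraction $1-N/K$ of the optimal Signal to Interference plus Noise Ratio (SINR). A loss of 3 dB thus requires $K=2N$, which is often more homogeneous data than the environment supplies.

The usual remedy is regularization, by diagonal loading \cite{Carlson}, by a noise floor \cite{SG}, or by a bound $\kappa$ on the condition number \cite{ADPF,Won}. Aubry, De Maio, and Pallotta \cite{ADP} project the sample covariance matrix onto the set defined by the last two constraints, in an arbitrary unitary invariant norm. Their estimators use no distributional model, and in simulations they improve on constrained maximum likelihood when training is scarce. This raises the question of how much SINR the constraint can guarantee, and which estimator delivers it. With no training, the answer is the Kantorovich bound $4\kappa/(\kappa+1)^2$; see \cite{DW,DG} for the role of that inequality in covariance estimation. The problem is to combine the information in the constraint with that in the data.

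Two lines of work bear on this problem. The first optimizes within a family of filters in the regime of large $N$ and $K$. Diagonal loading is analyzed in \cite{ML,RMP}. For the equivalent minimum variance portfolio problem, \cite{BPS} shrinks the SMI weights toward a fixed vector, \cite{BPT} does the same for loaded weights, and \cite{KMPT} combines several loaded portfolios by cross-validation. For regression, optimal spectral filters are characterized in \cite{Lecoiu,SKD} and learned from the data in \cite{LGH}. These results concern a given covariance matrix and a prescribed family. The second line bounds all procedures. Cheng, Chen, and Song \cite{CCS} find the local minimax SINR loss for fixed $N$ and $K\to\infty$, where SMI is first-order optimal for unstructured covariance matrices. Exact minimax risks are also known for unconstrained least squares \cite{Mourtada} and for regression with a white design and a given signal strength \cite{Dicker}. None of these works gives the value of a condition number constraint.

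In this paper that value is computed, except in a range where it is enclosed between close bounds. An elementary law covers every operating point with a loss of at most 3 dB, and so gives the exact counterpart of the RMB rule for each $\kappa$. A scalar formula covers the whole training starved regime $K\le N$. In each case the least favorable disturbance is Gaussian and white apart from finitely many directions, or is a limit of such disturbances. The attaining filters have the forms proposed in \cite{BPS,BPT,KMPT}, and their analysis uses standard resolvent methods. The contribution lies in the matching bounds for all filters and in the solution of the resulting minimax problem. The bounds combine Hunt--Stein symmetrization with Bhattacharyya's use of higher derivatives of the likelihood \cite{Bhat}.

Section \ref{sec:form} defines the model and the criterion. Section \ref{sec:der} presents the estimator and the minimax theorems. Section \ref{sec:perf} derives training requirements and examines existing estimators, and Section \ref{sec:concl} states what remains open. Proofs are in the Appendix.

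\section*{Notation}
Vectors and matrices are in bold type, and $(\cdot)^\dag$ is the conjugate transpose. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. We put $[\bA,\bB]=\bA\bB-\bB\bA$ and $x_+=\max(x,0)$. The spectral measure of a Hermitian matrix $\bA$ relative to a unit vector $\bs$ is the probability measure $\mu$ with $\int f\,d\mu=\bs^\dag f(\bA)\bs$. Logarithms are natural, and $C$ denotes a constant that may change between occurrences.

\section{Problem Formulation}\label{sec:form}
Let $\bs\in\mathbb C^N$ be a known steering vector of unit norm. The secondary data $\br_1,\ldots,\br_K$ are independent and identically distributed, with zero mean and covariance matrix $\bM$. As in \cite{ADP}, it is known only that
\begin{equation}\label{set}
\bM\succeq\sigma^2\bI,\qquad \lambda_{\max}(\bM)/\lambda_{\min}(\bM)\le\kappa,
\end{equation}
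for given $\sigma^2>0$ and $\kappa>1$. The distribution of the data is arbitrary subject to
\begin{equation}\label{mom}
\E|\br_1^\dag\bA\br_1-\tr(\bA\bM)|^2\le C_0\|\bM\|^2\|\bA\|_F^2\quad\text{for all }\bA,
\end{equation}
where $C_0\ge1$ is fixed. Circular Gaussian data satisfy \eqref{mom} with $C_0=1$. For a suitable $C_0$, so does any linear mixture of independent standardized sources with bounded fourth moments, such as constant modulus sources.

A filter $\bw$ is any measurable function of the data, and it may depend on $\bs$, $\sigma^2$, and $\kappa$. Its normalized SINR is
\begin{equation}
\rho(\bw,\bM)=\frac{|\bw^\dag\bs|^2}{(\bw^\dag\bM\bw)(\bs^\dag\bM^{-1}\bs)},
\end{equation}
with $\rho(\bm0,\bM)=0$. The best mean SINR that can be guaranteed is
\begin{equation}
\rho_{N,K}=\sup_{\bw}\ \inf\ \E[\rho(\bw,\bM)],
\end{equation}
where the infimum is over all models satisfying \eqref{set} and \eqref{mom}. Let $N,K\to\infty$ with $N/K\to\gamma\in(0,\infty)$ and $\kappa$ fixed. The lower and upper limits of $\rho_{N,K}$ are denoted by $\rho_-$ and $\rho_+$, and by $\rho^\star$ when they agree. Statements about large $\kappa$ refer to these limits. Throughout,
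\[
\ell=1/\kappa,\qquad \theta=1-\ell,
\]
and a \emph{prior} is a probability measure on $[\ell,1]$.

\section{Derivation of the Minimax SINR and of an Attaining Estimator}\label{sec:der}
We first describe the estimator. Let $\bS=K^{-1}\sum_k\br_k\br_k^\dag$ and $p=\tr(\bS)/N$. Given an integer $h$, put $\bQ_0=\bI/p$, $\tau_0=1$, and
\[
\bQ_j=\Big(\bS+\frac{jp}{h}\bI\Big)^{-1},\qquad \tau_j=1-\frac{\tr(\bS\bQ_j)}{K},\qquad j=1,\ldots,h^2 .
\]
Let $(\hat c_j)$ solve the convex quadratic problem
\begin{equation}\label{QP}
{\cal P}\left\{\begin{array}{ll}
\max & 2\sum_j c_j\tau_j\,\bs^\dag\bQ_j\bs-\sum_{i,j}c_ic_j\,\bs^\dag\bQ_i\bS\bQ_j\bs\\[2pt]
\mbox{s.t.} & 0\le c_j\le h,\quad j=0,\ldots,h^2,
\end{array}\right.
\end{equation}
and define
\begin{equation}\label{est}
\widehat\bM_h=\Big(\sum_j\hat c_j\tau_j\bQ_j\Big)^{-1},\qquad \widehat\bw_h=\widehat\bM_h^{-1}\bs .
\end{equation}
If $\bS=\bm0$, set $\widehat\bM_h=\bI$. The estimate is positive definite and has the eigenvectors of $\bS$. It requires one eigendecomposition and the solution of ${\cal P}$, whose objective is a generalized cross-validation criterion.

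Its performance is described by the class $\cG$ of finite sums
\[
g(t)=\beta+\sum_j\frac{\alpha_j}{t+\nu_j},\qquad \beta,\alpha_j,\nu_j\ge0,\quad \nu_j>\gamma-1 .
\]
The constant represents the matched filter $\bs$, and each fraction represents a filter with effective load $\nu_j$. For $g\in\cG$ and $t\in[\ell,1]$, let
\begin{equation}\label{Eg}
E_g(t)=(1-tg(t))^2+t^2\sum_{i,j}\frac{\alpha_i\alpha_j}{(t+\nu_i)(t+\nu_j)}\,\frac{d_{ij}}{1-d_{ij}},\qquad
d_{ij}=\frac{\gamma}{(1+\nu_i)(1+\nu_j)}<1 .
\end{equation}
The two terms are the bias and the worst-case estimation noise along an eigenvector of $\bM/\|\bM\|$ with eigenvalue $t$.

\begin{lemma}\label{lem:ach}
With the infimum on the right taken over all priors,
\[
\rho_-\ \ge\ \liminf_{h\to\infty}\ \liminf_{N\to\infty}\ \inf\ \E[\rho(\widehat\bw_h,\bM)]\ \ge\ \inf_\Pi\sup_{g\in\cG}\int(1-E_g)\,d\Pi .
\]
\end{lemma}
\begin{IEEEproof} See Appendix \ref{app:ach}. \end{IEEEproof}

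The next lemma gives algebraic conditions under which no filter of any form can do better than $g$.

\begin{lemma}\label{lem:conv}
Let $\Pi$ be a finitely supported prior, $g\in\cG$, and $a\in[\ell,1]$, with $a=1$ unless every $\nu_j$ is zero. Put $u=a-t$ and $\xi_j=\gamma a^2/(a+\nu_j)$. Suppose that $u\ne\xi_j$ on the support of $\Pi$ and that
\begin{align}
\int\frac{t^2\,d\Pi(t)}{(t+\nu_j)(\xi_j-u)}&=0\quad\text{for every }j,\label{C1}\\
tg(t)-1&=\sum_j\frac{\alpha_j\xi_j\,t}{(t+\nu_j)(\xi_j-u)}\quad\text{on the support of }\Pi.\label{C2}
\end{align}
Then $\rho_+\le\int(1-E_g)\,d\Pi$.
\end{lemma}
\begin{IEEEproof} See Appendix \ref{app:conv}. \end{IEEEproof}

The proof uses only Gaussian data with $\sigma^2\bI\preceq\bM\preceq\kappa\sigma^2\bI$. The values below are therefore unchanged if both the distribution family and the scale of $\bM$ are known.

\subsection{Closed Form Law}
Define $\rho_0=\rho_0(\gamma,\kappa)$ by
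\begin{align}
\frac{\rho_0}{1-\rho_0}&=\frac{1-\gamma}{\gamma}+\frac{4\kappa}{(\kappa-1)^2} &&\text{if }\gamma\le\theta/2,\label{law1}\\
\frac1{1-\rho_0}&=\min_{0<x<\min(\gamma,\theta^2)}\left[\frac1x+\frac{\gamma\ell^2}{(\gamma-x)(\theta^2-x)}\right] &&\text{if }\gamma>\theta/2.\label{law2}
\end{align}
The objective in \eqref{law2} is strictly convex. In terms of its minimizer $x$, put
\begin{equation}\label{par}
\nu=\frac{\theta\gamma}{x}-1,\qquad \alpha=\frac{(\gamma-x)(\theta^2-x)}{x\ell}.
\end{equation}

\begin{theorem}\label{th:law}
For all $\gamma$ and $\kappa$, $\rho_+\le\rho_0$. Moreover $\rho^\star=\rho_0$ in each of the following cases:
\begin{enumerate}
\item $\rho_0\ge1/2$, which includes every $\gamma\le1/2$;
\item $\gamma\ge9/8$;
\item $\kappa\le8$;
\item $\gamma>\theta/2$ and $\alpha+\nu+\nu\sqrt{\kappa\rho_0}\ge\theta/2$.
\end{enumerate}
In these cases \eqref{est} attains $\rho^\star$ in the sense of Lemma \ref{lem:ach}. For every $\gamma<1$, $\rho_-$ is at least the value given by the formula in \eqref{law1}.
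\end{theorem}
\begin{IEEEproof} See Appendix \ref{app:law}. \end{IEEEproof}

The two terms in \eqref{law1} are the odds $\rho/(1-\rho)$ of the RMB value $1-\gamma$ and of the Kantorovich value $4\kappa/(\kappa+1)^2$. Thus, when $K/N\ge2\kappa/(\kappa-1)$, the contributions of the data and of the constraint add. A combination of SMI and the matched filter is then minimax. That this combination reaches \eqref{law1} can also be deduced from the loss formula of \cite{BPS} and the Kantorovich inequality.

When $K/N$ falls below $2\kappa/(\kappa-1)$, the least favorable background level $a$ has reached the top of the admissible spectrum, and the optimal filter acquires the positive effective load $\nu$ of \eqref{par}. As $\gamma\to\infty$, \eqref{law2} returns the Kantorovich bound.

\subsection{Training Starved Regime}
Near $K=N$ the closed form law can fail. To cover this range, consider for $\gamma\ge\theta$ the probability densities
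\begin{equation}\label{pt}
p_t(x)=\frac{\sqrt{4\gamma-x^2}}{2\pi\left[\gamma+(1-t)^2-(1-t)x\right]},\qquad |x|<2\sqrt\gamma,\quad t\in[\ell,1].
\end{equation}
They belong to the free analogue of the Gaussian location family \cite{Bryc}.

\begin{theorem}\label{th:scalar}
If $\gamma\ge\theta$, and in particular if $K\le N$, then
\begin{equation}\label{J}
\rho^\star=\min_\Pi J(\Pi),\qquad
J(\Pi)=\int_{-2\sqrt\gamma}^{2\sqrt\gamma}\frac{\left(\int t\,p_t(x)\,d\Pi(t)\right)^2}{\int t^2p_t(x)\,d\Pi(t)}\,dx,
\end{equation}
and \eqref{est} attains $\rho^\star$ in the sense of Lemma \ref{lem:ach}.
\end{theorem}
\begin{IEEEproof} See Appendix \ref{app:scalar}. \end{IEEEproof}

The functional $J$ is convex. The quantity $1-J(\Pi)$ is the Bayes risk for estimating $1/t$ from one observation $X\sim p_t$ under the loss $(1-t\Phi(X))^2$. The matrix problem therefore has the same value as a scalar one. This scalar problem resembles the estimation of a bounded normal mean, where a two-point prior is least favorable on short intervals \cite{CS} and a diffuse prior emerges on long ones \cite{Bickel}. Formula \eqref{law2} is the two-point solution. The diffuse regime occurs at $K=N$.

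\begin{theorem}\label{th:crit}
If $\gamma=1$, then
\[
\rho^\star=\Big(\frac4{\pi^2}+o(1)\Big)\frac{(\log\kappa)^2}{\kappa}\qquad\text{as }\kappa\to\infty .
\]
\end{theorem}
\begin{IEEEproof} See Appendix \ref{app:crit}. \end{IEEEproof}

At $\gamma=1$ the value $\rho_0$ is of order $\kappa^{-2/3}$. Hence the equality in Theorem \ref{th:law} cannot hold for all $\gamma$ and $\kappa$.

\section{Performance Analysis}\label{sec:perf}
\subsection{Training Requirements}
For $\kappa\le3+2\sqrt2$ the matched filter loses at most 3 dB, and no training is needed. For larger $\kappa$ the RMB rule takes the following form.

\begin{corollary}
Let $\kappa>3+2\sqrt2$. Then $\rho_-\ge1/2$ if and only if
\begin{equation}\label{rule}
\lim\frac KN\ \ge\ \max_{1/2<x<\theta^2}\left[\frac1x-\frac{\ell^2}{(2x-1)(\theta^2-x)}\right].
\end{equation}
\end{corollary}
\begin{IEEEproof}
By Theorem \ref{th:law}, $\rho_-\ge1/2$ if and only if $\rho_0\ge1/2$. If $\gamma\le\theta/2$, this inequality and \eqref{rule} both hold. Otherwise we need the objective in \eqref{law2} to be at least $2$ everywhere. This is automatic for $x\le1/2$. For $1/2<x<\min(\gamma,\theta^2)$ it is equivalent to the bracket in \eqref{rule} being at most $1/\gamma$. That last inequality is automatic for $x\ge\gamma$.
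\end{IEEEproof}

\begin{table}[h]
\centering
\caption{Least training ratio that guarantees a loss of at most 3 dB, from \eqref{rule}.}\label{tab}
\begin{tabular}{ccccccc}
\toprule
$\kappa$ & $3+2\sqrt2$ & $7$ & $10$ & $20$ & $100$ & $\to\infty$\\
\midrule
$K/N$ & $0$ & $0.912$ & $1.457$ & $1.775$ & $1.959$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} shows that the requirement rises quickly with $\kappa$. For large $\kappa$ it equals $2-4/\kappa+O(\kappa^{-2})$. Substantial savings at large condition numbers must therefore come from other features of the scenario, such as a low interference rank.

For fixed $\gamma$ and $\kappa\to\infty$, Theorems \ref{th:law} and \ref{th:crit} give
\begin{equation}\label{large}
\rho_\pm=\begin{cases}
1-\gamma+O(1/\kappa), & \gamma<1,\\
(4/\pi^2+o(1))(\log\kappa)^2/\kappa, & \gamma=1,\\
\big(2+2\sqrt{\gamma/(\gamma-1)}+o(1)\big)/\kappa, & \gamma\ge9/8 .
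\end{cases}
\end{equation}
The upper bound in the first line follows by taking $x=\gamma-\ell$ in \eqref{law2}. For the third line, the minimizer tends to $1$, and $\min_x[1/x+c^2/(\theta^2-x)]=(1+c)^2/\theta^2$ for $c>0$. The guarantee without training is about $4/\kappa$. Training improves on it by a bounded factor when $K\le8N/9$, and by an unbounded factor when $K=N$.

\subsection{Comparison with Existing Estimators}
Call an estimator a \emph{clipping} estimator if it keeps the eigenvectors of $\bS$ and moves each eigenvalue to the nearest point of a closed interval in $(0,\infty)$. The interval may depend on the data. This class contains the projection estimators of \cite{ADP}, for every unitary invariant norm, and the maximum likelihood estimators of \cite{SG,ADPF,Won}.

\begin{proposition}\label{prop:clip}
In cases 1)--4) of Theorem \ref{th:law}, every clipping estimator $\widehat\bM$ satisfies
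\[
\limsup_{N\to\infty}\ \inf\ \E[\rho(\widehat\bM^{-1}\bs,\bM)]<\rho^\star .
\]
The same holds for $\widehat\bM=\bS+\hat\lambda\bI$ with any data-dependent $\hat\lambda>0$.
\end{proposition}
\begin{IEEEproof} See Appendix \ref{app:clip}. \end{IEEEproof}

\section{Conclusions}\label{sec:concl}
The SINR that can be guaranteed under a condition number constraint has been determined, in the proportional limit, for every loss up to 3 dB and for every $K\le N$. The results give an exact training rule for each $\kappa$, the threshold at which the minimax filter begins to use loading, and a $(\log\kappa)^2/\kappa$ law at $K=N$. One shrinkage estimator attains all these values under the moment condition \eqref{mom} alone.

The exact value is not determined here when $1/2<\gamma<1-1/\kappa$ and none of the cases of Theorem \ref{th:law} applies. In that range it lies between the values given by \eqref{law1} and \eqref{law2}, which differ by $O(1/\kappa)$ for fixed $\gamma$. Closing this gap and finding the corrections for small arrays remain open.

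\appendix

\subsection{Proof of Lemma \ref{lem:ach}}\label{app:ach}
The first inequality holds by definition. For the second, scale invariance allows us to assume $\ell\bI\preceq\bM\preceq\bI$. Fix $h$ and any sequence of admissible models. Along a subsequence, the eigenvalue distribution of $\bM$ converges to some $H$, and its spectral measure relative to $\bs$ converges to some $\mu$. By \eqref{mom}, $p\to p_0=\int a\,dH(a)\in[\ell,1]$ in probability.

\emph{1) Resolvent limits.} For $\lambda>0$ let $\bQ=(\bS+\lambda\bI)^{-1}$ and $\tau=1-\tr(\bS\bQ)/K$. Let $\nu>0$ be the unique solution of
\begin{equation}\label{nu}
\frac\lambda\nu+\gamma\int\frac{a\,dH(a)}{a+\nu}=1 .
\end{equation}
Primes refer to a second load $\lambda'$. We claim that, in probability,
\begin{equation}\label{lim}
\tau\,\bs^\dag\bQ\bs\to\int\frac{d\mu}{t+\nu},\qquad
\left.\begin{array}{r}\tau\tau'\,\bs^\dag\bQ\bM\bQ'\bs\\ \bs^\dag\bQ\bS\bQ'\bs\end{array}\right\}
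\to\frac1{1-d}\int\frac{t\,d\mu}{(t+\nu)(t+\nu')},
\end{equation}
where $d=\gamma\int a^2(a+\nu)^{-1}(a+\nu')^{-1}dH$. Also, $\tau\bs^\dag\bM\bQ\bs$ and $\bs^\dag\bS\bQ\bs$ both tend to $\int t(t+\nu)^{-1}d\mu$, and $\bs^\dag\bS\bs\to\int t\,d\mu$. Such limits are standard \cite{ML,RMP}; we verify them under \eqref{mom}.

Let $\bQ_{(k)}$ be $\bQ$ with $\br_k$ omitted, and let $\phi_k=(1+\br_k^\dag\bQ_{(k)}\br_k/K)^{-1}$. Then
\[
\bQ\br_k=\phi_k\bQ_{(k)}\br_k,\qquad
\bQ_{(k)}-\bQ=\frac{\phi_k}{K}\bQ_{(k)}\br_k\br_k^\dag\bQ_{(k)},\qquad
\tau=\frac1K\sum_k\phi_k,\qquad \|\bQ\br_k\|^2\le \frac K\lambda .
\]
By \eqref{mom}, $\E|\bv^\dag\br_k|^4\le C$ for unit vectors $\bv$ independent of $\br_k$. Hence, for bounded deterministic $\bA$, omitting one vector changes the bilinear forms and normalized traces of $\bA\bQ$ and $\bQ\bA\bQ'$, as well as $\tr(\bM\bQ\bM\bQ')/K$, by $O(1/K)$ in $L^2$. The Efron--Stein inequality shows that their variances are $O(1/K)$. With \eqref{mom}, this gives $\phi_k=\bar\tau+O(K^{-1/2})$ in $L^2$, where $\bar\tau=(1+\E\tr(\bM\bQ)/K)^{-1}$.

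Put $\chi=\E\tr(\bM\bQ\bM\bQ')/K$. Expand $\bS$ as a sum, insert the identities above, and bound the errors by H\"older's inequality with exponents $4,4,2$. Up to $o(1)$ in spectral norm,
\begin{gather*}
\E[\bS\bQ]=\bar\tau\bM\,\E\bQ,\qquad \E[\bQ\bS\bQ']=\bar\tau\bar\tau'\,\E[\bQ\bM\bQ'],\\
\E[\bS\bQ\bM\bQ']=\bar\tau\bM\,\E[\bQ\bM\bQ']-\bar\tau\bar\tau'\chi\,\bM\,\E\bQ' .
\end{gather*}
With $\bar\bQ=(\bar\tau\bM+\lambda\bI)^{-1}$ we have $\bQ=\bar\bQ+\bar\bQ(\bar\tau\bM-\bS)\bQ$. Therefore
\[
\E\bQ=\bar\bQ+o(1),\qquad \E[\bQ\bM\bQ']=(1+\bar\tau\bar\tau'\chi)\,\bar\bQ\bM\bar\bQ'+o(1).
\]
Multiplying by $\bM$ and taking traces gives $\lambda/\bar\tau\to\nu$ and $1+\bar\tau\bar\tau'\chi\to1/(1-d)$. The forms containing $\bS$ concentrate because $\bQ\bS=\bI-\lambda\bQ$, and $\bs^\dag\bS\bs$ has variance $O(1/K)$. This proves the claims.

\emph{2) The estimator.} Replacing $p$ by $p_0$ changes each form by $o(1)$ in probability. For $\bw=\sum_jc_j\tau_j\bQ_j\bs$, Step 1 shows that the objective of ${\cal P}$ and the quantity $2\bs^\dag\bw-\bw^\dag\bM\bw$ have the same limit, uniformly over the feasible set. The latter quantity is at most $|\bw^\dag\bs|^2/(\bw^\dag\bM\bw)$.

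Let $g=c_0/p_0+\sum_{j\ge1}c_j/(t+\nu_j)$, where $\nu_j$ corresponds to $\lambda=jp_0/h$, and suppose $g\in\cG$. Since $a/(a+\nu)$ increases with $a$, each $d$ in \eqref{lim} is at most the corresponding $d_{ij}$ in \eqref{Eg}. The common limit is therefore at least $\int(1-E_g)\,d\mu/t$. After division by $\lim\bs^\dag\bM^{-1}\bs=\int d\mu/t$, this becomes $\int(1-E_g)\,d\Pi$ with $d\Pi\propto d\mu/t$.

It remains to remove the grid. Fix $\varepsilon>0$. By weak compactness of the set of priors, there is a finite subset of $\cG$ that achieves the right side of the lemma, less $\varepsilon$, for every prior. By continuity its members may be taken to have all $\nu_j>0$. For $\nu>\max(0,\gamma-1)$, the function $\lambda(\nu)$ defined by \eqref{nu} satisfies
\[
d\lambda/d\nu\ \ge\ \lambda/\nu\ \ge\ 1-\gamma/(1+\nu)>0 .
\]
Rounding each $\lambda(\nu_j)$ up to the grid thus changes $\nu_j$ and $E_g$ by $O(1/h)$, uniformly in $H$. The coefficients are feasible for large $h$. Let $h\to\infty$ and then $\varepsilon\to0$. \hfill$\blacksquare$

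\subsection{Proof of Lemma \ref{lem:conv}}\label{app:conv}
\emph{1) Symmetrization.} Let $t_1,\ldots,t_m$ be the atoms of $\Pi$, and let $\mu_i\propto t_i\Pi(\{t_i\})$ sum to one. Choose an orthonormal basis $(\be_j)$ with $\bs=\sum_{i\le m}\sqrt{\mu_i}\,\be_i$, and take Gaussian data with
\begin{equation}\label{spike}
\bM=\diag(t_1,\ldots,t_m,a,\ldots,a).
\end{equation}
After multiplication by $\kappa\sigma^2$, all unitary conjugates of $\bM$ satisfy \eqref{set}. Note that $\bs^\dag\bM^{-1}f(\bM)\bs=(\bs^\dag\bM^{-1}\bs)\int f\,d\Pi$.

Replace a given filter by $\bw=\bU^\dag\bw(\bU\br_1,\ldots,\bU\br_K)$, where $\bU$ is independent of the data and Haar distributed among the unitary matrices that fix $\bs$. The mean SINR of this filter at $\bM$ is an average of that of the original filter over conjugates of $\bM$. It is thus at least the original worst case. Put
\[
\by_{\bB}=\frac{\bw\,\bw^\dag\bs}{\bw^\dag\bB\bw},\qquad \by=\by_{\bM},
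\]
with $\by_{\bB}=\bm0$ if $\bw=\bm0$. Then $\|\by\|\le1/\ell$, and $\bs^\dag\by=\by^\dag\bM\by$ is the unnormalized SINR. It suffices to prove
\begin{equation}\label{goal}
\limsup_{N\to\infty}\frac{2\,\mathrm{Re}\,\bs^\dag\E\by-\E[\by^\dag\bM\by]}{\bs^\dag\bM^{-1}\bs}\le\int(1-E_g)\,d\Pi .
\end{equation}

Let $\Psi(\bA,\bB)$ be the mean of $\by_{\bB}$ for Gaussian data with covariance $\bA$, and let $G(\bA)=\Psi(\bA,\bM)$. These functions are smooth, because $\by_{\bB}$ and its derivatives in $\bB$ are locally bounded uniformly in $\bw$. By construction,
\begin{equation}\label{equi}
\Psi(\bU\bA\bU^\dag,\bU\bB\bU^\dag)=\bU\Psi(\bA,\bB)\quad\text{for every unitary }\bU\text{ with }\bU\bs=\bs .
\end{equation}
All derivatives below are taken at $\bM$ and extended complex-linearly to non-Hermitian directions. Let ${\cal V}=\mathrm{span}(\be_1,\ldots,\be_m)$. Define $\bc_n\in{\cal V}$ by requiring, for $\bv\in{\cal V}$, that $\bv^\dag\bc_0=\bv^\dag G(\bM)$ and
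\[
\bv^\dag\bc_n=(-1)^n\,\be_{j_n}^\dag D^nG\big[\be_{j_1}\bv^\dag,\ \be_{j_2}\be_{j_1}^\dag,\ \ldots,\ \be_{j_n}\be_{j_{n-1}}^\dag\big],\qquad n\ge1 .
\]
Here $j_1,\ldots,j_n>m$ are distinct. Their choice is immaterial, by \eqref{equi} applied to permutations.

\emph{2) A Bhattacharyya bound.} Let $L_{\bA}$ be the likelihood ratio of the covariance $\bM+\bA$ to the covariance $\bM$. For small Hermitian $\bA$ and $\bB$, Gaussian integration gives
\begin{equation}\label{LR}
\E[L_{\bA}L_{\bB}]=\det(\bI-\bM^{-1}\bA\bM^{-1}\bB)^{-K}
=\exp\Big(K\sum_{k\ge1}\frac{\tr[(\bM^{-1}\bA\bM^{-1}\bB)^k]}{k}\Big).
\end{equation}
A \emph{path} of length $n$ is a tuple $P=(j_0,\ldots,j_n)$ of distinct indices with $j_1,\ldots,j_n>m$. Let $L_P$ be the mixed derivative of $L_{\bA}$ at $\bm0$ in the directions $\be_{j_q}\be_{j_{q-1}}^\dag$, $1\le q\le n$.

Differentiating \eqref{LR} shows that $\E[L_P\overline{L_{P'}}]$ vanishes unless $P$ and $P'$ have the same length and the same set of indices. In that case it is a polynomial in $K$ of degree at most $n$, with bounded coefficients. The coefficient of $K^n$ comes from the term $k=1$ alone. It equals $1/(M_{j_0j_0}a^{2n-1})$ if $P=P'$, and is zero otherwise. Thus the normalized variables $L_P$ of lengths $1,\ldots,n_0$ have a block diagonal Gram matrix, with blocks of bounded size equal to $\bI+O(1/K)$. For every square integrable $Y$ it follows that
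\begin{equation}\label{bessel}
\sum_{n=1}^{n_0}\ \sum_{P\text{ of length }n}\frac{M_{j_0j_0}\,a^{2n-1}}{K^n}\,|\E[YL_P]|^2\le(1+O(1/K))\,\E|Y|^2 .
\end{equation}

Apply \eqref{bessel} to $Y=y_j$ for each $j>m$, keeping the paths with $j_0\le m$ and $j_n=j$. For these paths, $\E[y_jL_P]=(-1)^n\be_{j_0}^\dag\bc_n$. For $j\le m$ use $\E|y_j|^2\ge|\E y_j|^2$. There are $(1+o(1))N^n$ choices of $(j_1,\ldots,j_n)$, so for fixed $n_0$,
\begin{equation}\label{energy}
\E[\by^\dag\bM\by]\ge(1-o(1))\sum_{n=0}^{n_0}(\gamma a^2)^n\,\bc_n^\dag\bM\bc_n .
\end{equation}

\emph{3) A recursion.} We show that for fixed $n\ge1$ and fixed $\bv\in{\cal V}$ orthogonal to $\bs$,
\begin{equation}\label{rec}
\bv^\dag\bc_{n-1}-\bv^\dag(a\bI-\bM)\bc_n=O(N^{-1/2}).
\end{equation}
Differentiating \eqref{equi} in $\bU$ gives, for all $\bA\succ\bm0$,
\begin{equation}\label{ward}
DG(\bA)\big[[\bX,\bA]\big]+D_{\bB}\Psi(\bA,\bM)\big[[\bX,\bM]\big]=\bX G(\bA).
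\end{equation}
By complex linearity this holds whenever $\bX\bs=\bX^\dag\bs=\bm0$. Take $\bX=\be_{j_1}\bv^\dag$ and $\bB_q=\be_{j_q}\be_{j_{q-1}}^\dag$. Then
\[
[\bX,\bM]=\be_{j_1}\bv^\dag(\bM-a\bI),\qquad [\bX,\bB_2]=-\be_{j_2}\bv^\dag,\qquad [\bX,\bB_q]=\bm0\quad(q\ge3).
\]
Differentiate \eqref{ward} at $\bA=\bM$ in the directions $\bB_2,\ldots,\bB_n$, and take component $j_n$. The right side is $\bv^\dag\bc_0$ if $n=1$, and zero otherwise. In both cases we find that the left side of \eqref{rec} equals $\pm\E[Z_{j_1j_n}L_{(j_1,\ldots,j_n)}]$, where $L_{(j_1)}=1$ and
\[
Z_{ij}=y_j\,\overline{w_i}\ \frac{\bv^\dag(\bM-a\bI)\bw}{\bw^\dag\bM\bw},\qquad \sum_{i,j}|Z_{ij}|^2\le C .
\]
Square this identity and sum over $(j_1,\ldots,j_n)$. The sum is $O(K^{n-1})$: directly if $n=1$, and by \eqref{bessel} for each fixed pair $(j_1,j_n)$ if $n\ge2$. It consists of $(1+o(1))N^n$ equal terms, which proves \eqref{rec}.

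\emph{4) Multipliers.} Put $f_0=g$, and for $n\ge1$ let
\[
f_n(t)=\sum_j\frac{\alpha_j}{(a+\nu_j)^n(t+\nu_j)},\qquad
\eta_n(t)=\sum_j\frac{\alpha_j\xi_j^n\,t}{(t+\nu_j)(\xi_j-u)} .
\]
Then $\eta_{n+1}-u\eta_n=(\gamma a^2)^ntf_n$, and $1+\eta_1=tf_0$ on the support of $\Pi$ by \eqref{C2}. By \eqref{C1}, the vectors $\bv_n=\sum_i\sqrt{\mu_i}\,\eta_n(t_i)\be_i$ are orthogonal to $\bs$. Add the relations \eqref{rec} for $\bv=\bv_n$, $n\le n_0$, and replace $\bv_{n_0+1}$ by $\bm0$:
\[
\bs^\dag\E\by=(\bs+\bv_1)^\dag\bc_0+\sum_{n=1}^{n_0}\big(\bv_{n+1}-(a\bI-\bM)\bv_n\big)^\dag\bc_n+o(1).
\]
Combine this with \eqref{energy} and maximize over each $\bc_n$ separately. The left side of \eqref{goal} is then at most
\[
\int\Big[\sum_{n=0}^{n_0-1}(\gamma a^2)^nt^2f_n^2+\frac{u^2\eta_{n_0}^2}{(\gamma a^2)^{n_0}}\Big]d\Pi .
\]
The hypothesis on $a$ gives $\gamma a^2/((a+\nu_i)(a+\nu_j))=d_{ij}<1$. So the last term vanishes geometrically, and the bound tends to
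\[
R=\int\sum_{n\ge0}(\gamma a^2)^nt^2f_n^2\,d\Pi .
\]
Summing the geometric series also gives $\int(1-E_g)\,d\Pi=2\int tg\,d\Pi-R$. Finally, $f_{n-1}-uf_n$ is constant in $t$, so \eqref{C1} yields
\[
0=\sum_{n\ge1}\int t\eta_n(f_{n-1}-uf_n)\,d\Pi
=\int\Big[tf_0\eta_1+\sum_{n\ge1}tf_n(\eta_{n+1}-u\eta_n)\Big]d\Pi=R-\int tg\,d\Pi .
\]
Hence $R=\int(1-E_g)\,d\Pi$, which proves \eqref{goal}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:law}}\label{app:law}
\emph{1) The unloaded filter.} Let $\gamma<1$. In this step put
\[
b=\frac{1+\ell}2,\quad k=\frac{\theta}{1+\ell},\quad D=\frac{\gamma}{1-\gamma},\quad \alpha=\frac{k^2}{k^2+D},\quad g(t)=\frac{1-\alpha}{b}+\frac\alpha t .
\]
Then $E_g(t)=(1-\alpha)^2(1-t/b)^2+\alpha^2D$. Its maximum on $[\ell,1]$ is reached at both endpoints and equals $(1/k^2+1/D)^{-1}$. Since $1/k^2-1=4\kappa/(\kappa-1)^2$, Lemma \ref{lem:ach} gives the last assertion of the theorem.

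If $\gamma\le\theta/2$, then $a=b/(1-\gamma)$ lies in $[\ell,1]$. Let $\Pi$ give mass $1/(1+\ell)$ to $\ell$ and mass $\ell/(1+\ell)$ to $1$. Here $\xi=\gamma a=Db$ and $\xi-u=t-b$, so \eqref{C1} holds. At both endpoints, \eqref{C2} reduces to $(1-\alpha)k^2=\alpha D$, which is true. Lemma \ref{lem:conv} gives $\rho^\star=\rho_0$.

\emph{2) The upper bound for $\gamma>\theta/2$.} Let $F$ be the objective in \eqref{law2} and $x$ its minimizer. We have $x<\theta\gamma$. This is clear if $\gamma\ge\theta$, and otherwise it follows from
\[
F'(\theta\gamma)=\frac{(2\gamma-\theta)(1-\gamma)}{\theta\gamma^2(\theta-\gamma)^2}>0 .
\]
Hence $\nu>0$ in \eqref{par}. Also $\nu>\gamma-1$, because $x<\theta$. Thus $g(t)=1+\alpha/(t+\nu)$ belongs to $\cG$. Take $a=1$ and write
\[
y=1+\nu,\qquad \xi=\frac\gamma y=\frac x\theta\in(0,\theta),\qquad r=\nu+\ell,\qquad \zeta=\theta-\xi,\qquad \omega=y-\xi=r+\zeta .
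\]
Then $\gamma-x=\xi r$, $\theta^2-x=\theta\zeta$, and $\alpha=r\zeta/\ell$. The equation $F'(x)=0$ reads
\begin{equation}\label{stat}
\alpha^2=\gamma(\xi r+\theta\zeta).
\end{equation}
Substituting it into $F$ gives $F(x)=(\gamma\theta^2-x^2)/[x^2(\xi r+\theta\zeta)]$. Therefore
\begin{equation}\label{V}
V:=1-\rho_0=\frac{\xi(\xi r+\theta\zeta)}{\omega}=\frac{\alpha^2}{y\omega}=\xi^2+\frac{\xi\zeta^2}{\omega}.
\end{equation}

Put $z(t)=\alpha t/(t+\nu)$, so that $z(\ell)=\zeta$ and $z(1)=\alpha/y$. Then
\[
E_g(t)=(1-t-z)^2+\frac\xi\omega\,z^2,
\]
and \eqref{V} gives $E_g(\ell)=E_g(1)=V$. Condition \eqref{C2} reads $z-u=z\xi/(\xi-u)$, and it holds at $u=0$ and $u=\theta$. Since $\xi-u$ has opposite signs at these two points, some prior on $\{\ell,1\}$ satisfies \eqref{C1}. Lemma \ref{lem:conv} gives $\rho_+\le\rho_0$.

\emph{3) Attainment.} By Lemma \ref{lem:ach}, it is enough that $E_g\le V$ on $[\ell,1]$. The function $(t+\nu)^2(E_g-V)$ is a monic quartic vanishing at $\ell$ and $1$. Comparing its cubic and constant coefficients gives
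\[
(t+\nu)^2(E_g(t)-V)=(t-\ell)(t-1)\big[t^2+(2\alpha+2\nu-\theta)t+\kappa\rho_0\nu^2\big].
\]
In case 4), the bracket is at least $(t-\nu\sqrt{\kappa\rho_0})^2\ge0$. It is also nonnegative on $[\ell,1]$ if $\ell+2\alpha+2\nu-\theta\ge0$, that is, if $\alpha+r\ge1/2$. Suppose instead that $\alpha+r<1/2$. Since $\zeta\le\alpha$, we have $\omega<1/2$ and $\xi>1-\omega>1/2$. We show that none of cases 1)--3) can hold.

For case 1), substituting $\theta=y-r$, $\xi=y-\omega$, and $\zeta=\omega-r$ in \eqref{V} gives
\[
V=\xi(y-2r+r^2/\omega)\ge(1-\omega)(1-2r).
\]
Also $\omega V\le\alpha^2<(1-2r)^2/4$. Hence $1-2r>4\omega(1-\omega)$, and so $V>4\omega(1-\omega)^2$. The last expression is at least $1/2$ on $[1/4,1/2]$. If $\omega<1/4$, then $V\ge\xi^2>9/16$. Either way $\rho_0<1/2$.

For case 2), if $\gamma\ge9/8$, then \eqref{stat} gives $\alpha^2\ge\gamma(\gamma-x)>9/64$, while $r>\gamma-1\ge1/8$. This contradicts $\alpha+r<1/2$.

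For case 3), \eqref{stat} and the arithmetic-geometric mean inequality give $\alpha^2\ge2\gamma\sqrt{\alpha x\ell}$. Since $\gamma>\xi>1/2$, it follows that $\alpha^3\ge4\gamma^2x\ell>\theta\ell/2$. If $\kappa\le8$, then $1/8\le\ell\le r<1/2$. So $\alpha^3>7/128>(3/8)^3$, again a contradiction.

Finally, $\gamma\le1/2$ implies $\rho_0\ge1/2$, by \eqref{law1} or by $F>1/\gamma$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:scalar}}\label{app:scalar}
Let $u=1-t$ and $z(u)=u+\gamma/u$. Since $\gamma\ge\theta$, we have $0\le u\le\theta<\sqrt\gamma$, and $z$ decreases on $(0,\theta]$. The Stieltjes transform of the semicircle law is
\[
\int\frac{\sqrt{4\gamma-x^2}}{2\pi(z(\xi)-x)}\,dx=\xi,\qquad 0<\xi<\sqrt\gamma .
\]
It shows that $\int p_t\,dx=1$. For $g\in\cG$, put $\xi_j=\gamma/(1+\nu_j)$ and $x_j=z(\xi_j)$. Then
\begin{equation}\label{fac}
(t+\nu_j)(\xi_j-u)=u\,(z(u)-x_j).
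\end{equation}
Partial fractions, and continuity at coincident points, give
\[
\int\frac{p_t(x)\,dx}{x_j-x}=\frac1{t+\nu_j},\qquad
\int\frac{p_t(x)\,dx}{(x_i-x)(x_j-x)}=\frac{1}{(t+\nu_i)(t+\nu_j)(1-d_{ij})}.
\]
Consequently
\begin{equation}\label{iso}
E_g(t)=\int(1-t\Phi_g(x))^2p_t(x)\,dx,\qquad \Phi_g(x)=\beta+\sum_j\frac{\alpha_j}{x_j-x}.
\end{equation}
On the other hand, pointwise maximization gives
\begin{equation}\label{Jvar}
J(\Pi)=\max_\Phi\iint(2t\Phi-t^2\Phi^2)\,p_t\,dx\,d\Pi,
\end{equation}
with maximizer $\Phi_\Pi=\int tp_t\,d\Pi\big/\int t^2p_t\,d\Pi$.

Let $\Pi$ have finitely many atoms $t_i=1-u_i$, with $0<u_1<\cdots<u_m\le\theta$. Put $b_i=\Pi(\{t_i\})t_i^2/u_i$. Then $\Phi_\Pi=A/B$, where
\[
A(x)=\sum_i\frac{b_i/t_i}{z(u_i)-x},\qquad B(x)=\sum_i\frac{b_i}{z(u_i)-x}.
\]
Since $B'>0$, the function $B$ has exactly $m-1$ zeros. They are simple and have the form $x_j=z(\xi_j)$ with $u_j<\xi_j<u_{j+1}$. Thus $\Phi_\Pi=\beta+\sum_j\alpha_j/(x_j-x)$, with $\beta>0$ and $\alpha_j=-A(x_j)/B'(x_j)$. Moreover
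\[
A(x_j)=\sum_i b_i\,\frac{(1-u_i)^{-1}-(1-\xi_j)^{-1}}{z(u_i)-z(\xi_j)}<0,
\]
because every term is negative. Hence $\alpha_j>0$. Also $1+\nu_j:=\gamma/\xi_j>\gamma/\theta\ge\max(1,\gamma)$. So $\Phi_\Pi=\Phi_g$ for some $g\in\cG$, and $\int(1-E_g)\,d\Pi=J(\Pi)$ by \eqref{iso}.

By \eqref{fac}, condition \eqref{C1} with $a=1$ is $B(x_j)=0$, and condition \eqref{C2} is $\Phi_g(z(u_i))=1/t_i$. Both hold, so Lemma \ref{lem:conv} gives $\rho_+\le J(\Pi)$.

Any prior $\Pi$ is a weak limit of priors $\Pi_n$ of this type. The function $p_t(x)/\sqrt{4\gamma-x^2}$ is continuous, and bounded above and away from zero. Hence $J$ is weakly continuous and attains its minimum, and $\rho_+\le\min J$. Also $\Phi_{\Pi_n}\to\Phi_\Pi$ pointwise, with values in $[1,\kappa]$. By \eqref{iso} and dominated convergence, $\sup_{g\in\cG}\int(1-E_g)\,d\Pi\ge J(\Pi)$. Lemma \ref{lem:ach} completes the proof. \hfill$\blacksquare$

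\subsection{Proof of Theorem \ref{th:crit}}\label{app:crit}
Put $L=\log\kappa$. The substitution $x=2(1-q^2)/(1+q^2)$, $q>0$, transforms $p_t(x)\,dx$ into $W(q)k_t(q)\,dq$, where
\[
W(q)=\frac4{\pi(1+q^2)^2},\qquad k_t(q)=\frac{4q^2}{t^2+(2-t)^2q^2}\le\min\Big(1+3t,\ \frac{4q^2}{t^2}\Big).
\]

\emph{1) Upper bound.} Let $\Lambda(t)=\log(e/t)$, and consider on $[\ell,1]$ the measure
\[
\Pi=\delta_\ell+\frac{\ell L\,dt}{t^2\Lambda(t)^2}.
\]
Its mass is at least one and is bounded in $\kappa$. Since $J$ is homogeneous of degree one,
\[
\rho^\star\le\int_0^\infty W\frac{A^2}{B}\,dq,\qquad A=\int tk_t\,d\Pi,\quad B=\int t^2k_t\,d\Pi .
\]
Let $\ell\le q\le1$. Split $A$ at $t=q$, use the two bounds on $k_t$, and note that $\int_\ell^q dt/(t\Lambda^2)=1/\Lambda(q)-1/(1+L)$. This gives
\[
A(q)\le\frac{\ell L}{\Lambda(q)}\Big(1+\frac C{\Lambda(q)}\Big).
\]
Also
\[
B(q)\ge\ell L\int_\ell^1\frac{4q^2\,dt}{(t^2+4q^2)\Lambda(t)^2}\ge\frac{\ell Lq}{C\Lambda(q)^2}.
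\]
On $[\ell L,1/L]$, the substitution $t=qv$ improves the last constant $1/C$ to $\pi-o(1)$, uniformly in $q$. This interval therefore contributes at most $(4/\pi^2+o(1))\ell L^2$, and the rest of $[\ell,1]$ contributes $O(\ell L\log L)$.

For $q<\ell$, the Cauchy--Schwarz inequality gives $A^2/B\le\int k_t\,d\Pi\le C$, a contribution of $O(\ell)$. For $q>1$ we have $1\le k_t\le4$, so $A\le C\ell L$ and $B\ge\ell L/C$, a contribution of $O(\ell L)$.

\emph{2) Lower bound.} By \eqref{Jvar}, $\rho^\star\ge\min_t\Gamma(t)$ for any bounded $\Phi$, where $\Gamma(t)=\int(2t\Phi-t^2\Phi^2)Wk_t\,dq$. Fix $0<c<1/\pi$ and $c'\in(\pi c^2,c)$. Choose $\delta>0$ small and $b$ large so that
\[
\frac{1-2\delta}{(1+\delta^2)^2(1+e^{-2b})}\ge\frac{c'}c .
\]
Let $T$ be a large constant and $Y=L-3\log L$. With $y=\log(\delta/q)$, take
\[
\Phi=1+\frac{\psi(y)}q,\qquad \psi(y)=\Big(\frac1{10}+c(y-T)_+\Big)\mathbf 1_{[0,Y]}(y).
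\]
Put $z=\log(\delta(2-t)/t)$. Expanding $\Gamma$ and using $t\le2t/(2-t)$ gives
\[
\frac{\Gamma(t)}t\ge1+\frac{16\,(I_1-I_2)}{\pi(2-t)^2},\qquad
I_1=\frac{2(1-t)}{(1+\delta^2)^2}\int\frac{\psi(y)\,dy}{1+e^{2(y-z)}},\qquad
I_2=\int\psi(y)^2\sech(y-z)\,dy .
\]
For $z\ge b$ we have $t\le2\delta$, so $I_1\ge(2c'/c)\int_0^{z-b}\psi$. Recall that $\int\sech=\pi$. There are three ranges.
\begin{itemize}
\item If $z\le T/2$, then $I_2\le1/20$ for large $T$. Hence $\Gamma(t)\ge t/2$.
\item If $T/2<z\le Y$, put $v=(z-T)_+$. With $C$ independent of $T$ and $\kappa$,
\[
I_2\le\pi c^2v^2+C(1+v),\qquad I_1\ge c'v^2-C(1+v)+\frac{c'T}{10c}.
\]
Since $c'>\pi c^2$, a large $T$ gives $I_1\ge I_2$. Hence $\Gamma(t)\ge t$.
\item If $z>Y$, then $I_1\ge(c'-o(1))L^2$ and $I_2\le(c^2+o(1))L^2\int_{z-Y}^\infty\sech$. For $t\ge\ell L$ this gives $\Gamma(t)\ge\ell L^3/C$. For $\ell\le t\le\ell L$ we have $z-Y\to\infty$, so $\Gamma(t)\ge(4c'/\pi-o(1))\ell L^2$.
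\end{itemize}
In the first two ranges $t\ge\delta\ell L^3$. Thus $\min_t\Gamma\ge(4c'/\pi-o(1))\ell L^2$. Let $c\uparrow1/\pi$, which forces $c'\to1/\pi$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:clip}}\label{app:clip}
Take the Gaussian model \eqref{spike} and the function $g=\beta+\alpha/(t+\nu)$ used in Appendix \ref{app:law}. In both regimes $\alpha,\beta>0$. Put
\[
\bar\tau=1-\frac{\gamma a}{a+\nu},\qquad f(x)=\beta+\frac{\alpha\bar\tau}{x+\nu\bar\tau},\qquad \bw^\circ=f(\bS)\bs .
\]
Apply \eqref{lim} with $H=\delta_a$. If $\nu=0$, pass to the limit $\lambda\downarrow0$; this is allowed because then $\gamma<1$ and $\lambda_{\min}(\bS)$ stays away from zero with probability tending to one. By Step 4 of Appendix \ref{app:conv}, both $\bs^\dag\bw^\circ$ and $\bw^{\circ\dag}\bM\bw^\circ$ tend to $\rho_0\,\bs^\dag\bM^{-1}\bs$. So $\bw^\circ$ attains $\rho_0$, and its rescaled version $\by^\circ$ satisfies $\|\by^\circ-\bw^\circ\|\to0$ in probability.

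Suppose that a clipping or loading filter has worst-case value tending to $\rho_0$ along a subsequence. Symmetrization preserves its form; let $\by$ be the resulting rescaled filter. The proof of \eqref{goal} applies to $(\by+\by^\circ)/2$, since \eqref{rec} is linear in $\by$ and \eqref{bessel} holds for every $Y$. By the parallelogram identity, the numerator of \eqref{goal} for this vector is the average of the two mean SINRs plus
\[
\tfrac14\,\E[(\by-\by^\circ)^\dag\bM(\by-\by^\circ)] .
\]
This term must tend to zero, so $\|\by-f(\bS)\bs\|\to0$ in probability.

By \eqref{lim}, the spectral measure of $\bS$ relative to $\bs$ converges in probability to a measure $\varrho$ with
\[
\int\frac{d\varrho(x)}{x+\lambda}=\sum_i\frac{\mu_i}{\tau t_i+\lambda},\qquad a\tau^2+(\lambda+\gamma a-a)\tau-\lambda=0 .
\]
When $-\lambda$ lies between $a(1-\sqrt\gamma)^2$ and $a(1+\sqrt\gamma)^2$, the root $\tau$ is not real. By Stieltjes inversion, $\varrho$ has a positive density on that interval. Fix three disjoint compact subintervals of its interior.

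Write $\by=\varphi(\bS)\bs$. On at least one of the three subintervals, $\varphi$ is constant or is a multiple of $1/(x+\lambda')$ for some $\lambda'\ge0$. These functions form a compact family of one-dimensional subspaces. None of the subspaces contains $f$, because $\alpha,\beta>0$. The $L^2(\varrho)$ distance from $f$ to this family is therefore positive on each subinterval. Hence $\|\by-f(\bS)\bs\|$ stays away from zero with probability tending to one, a contradiction. \hfill$\blacksquare$

\end{document}
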